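\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumitem,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{hyp}{Hypothesis}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Haus}{\mathcal{H}^2}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\tri}{\mathcal{T}}
\newcommand{\Yy}{\mathcal{Y}}
\newcommand{\tin}{\tri^{\mathrm{in}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}[2]{\mu_{(#1,#2)}}
\newcommand{\vardis}[2]{\boldsymbol{\mu}_{(#1,#2)}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

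\title{Matching functional shapes with a $BV$ penalty:\\ a short proof of $\Gamma$-convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal on a surface can be matched to a target by minimizing the sum of its $BV$ norm and a varifold attachment term. Nardi, Charlier and Trouv\'e showed that the $P_1$ discretization of this energy on admissible triangulations $\Gamma$-converges to the continuous energy, and that the discrete minimizers converge.

We give a short, self-contained proof for the same surfaces and triangulations. The recovery sequence is explicit and linear in the signal: a one-sided mollification turns the signal into a $C^2$ function on $\R^3$, which is then evaluated at the vertices of the triangulation.
\end{abstract}

\section{Introduction}

\paragraph{Context and previous work.}
A functional shape, or fshape, is a surface $X\subset\R^3$ together with a scalar signal $f$. Charlier, Charon and Trouv\'e \cite{CCT} compare two such objects through their functional varifolds. Within that framework, Nardi, Charlier and Trouv\'e \cite{NCT} study the energy
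\begin{equation}\label{E}
E(f)=\|f\|_{BV(X)}+\|\var{X}{f}-\var{Y}{g}\|^2 ,
\end{equation}
where $X$ and the target $(Y,g)$ are fixed. They discretize it on triangulations whose vertices need not lie on $X$ and which may overhang its boundary. Their main result \cite[Theorems 7.3 and 7.4]{NCT} is the $\Gamma$-convergence of the discrete energies, together with the convergence of minimizers. To our knowledge, theirs is the only proof available.

Most of that proof serves the upper bound. The signal is first approximated in the interior of $X$, using a countable partition of unity and commutator estimates. The approximation is reflected across $\partial X$ onto a larger surface and smoothed a second time. It is then composed with the projection onto the larger surface and interpolated, and a diagonal argument concludes. Strict approximation on manifolds has since been treated in greater generality by Koltai and V\"olkner \cite{KV} and by Gatti \cite{Gatti}, as part of a general theory of $BV$ functions.

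\paragraph{Contributions.}
We replace this chain of constructions by one formula. Three observations shorten the proof.
\begin{enumerate}
\item We mollify in finitely many charts, with a kernel that only looks into the surface, and apply the cut-off functions afterwards. Testing the definition of the variation with the kernel \emph{divided by the area density} gives the sharp gradient bound with no commutator. This half-page argument (Theorem \ref{approx}) does the work of Theorems 2.3 and 2.4 and of the appendix of \cite{NCT}.
\item The mollified signal is a $C^2$ function on all of $\R^3$, so it can be evaluated at the vertices wherever they are. Taylor's formula controls the error, and the scale $\eps=h^{1/5}$ removes the diagonal argument (Proposition \ref{recovery}).
\item The geometry enters through one estimate: the triangulation is a graph over $X$ with slope $O(h)$ (Lemma \ref{graph}). No formula for the Jacobian in terms of curvatures is needed.
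\end{enumerate}
We use no result of \cite{NCT} and no approximation or compactness theorem for $BV$ functions. The outside tools are the Riesz representation theorem, the $L^1$ convergence of mollifiers, Rademacher's theorem, the area formula, and Rellich's theorem in the plane.

The individual devices have a history. Shifting a mollifier inward and gluing local approximations is the textbook treatment of Sobolev functions up to the boundary \cite[\S5.3.3]{Evans}, and Gatti also glues local approximations. Mollification followed by interpolation is standard for the total variation on flat domains; see Bartels \cite{Bartels}. Restrictions of ambient functions underlie trace finite elements \cite{ORG}. Polyhedral surfaces are treated as normal graphs in \cite{Dziuk,MT,HPW}. Our lower bound and our estimate of the attachment term follow the same idea as those of \cite{NCT}. The contribution is the shorter route to the theorem.

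\paragraph{Structure of the paper.}
Section \ref{secBV} proves the approximation theorem and Section \ref{secVar} recalls the attachment term. Section \ref{secTri} compares a surface with its triangulations. Section \ref{secDisc} discretizes signals, and Section \ref{secGamma} proves the main results (Theorems \ref{gamma} and \ref{minima}).

Throughout, $h$ and $\eps$ are small. The letter $C$ and the symbol $O(\cdot)$ involve constants independent of $h$, $\eps$ and the signals. Integrals over surfaces and triangulations are taken with respect to $\Haus$ unless another measure is shown.

\section{$BV$ functions on surfaces}\label{secBV}

\begin{hyp}\label{H1}
$X$ is a compact, connected, oriented $C^2$ surface in $\R^3$ with $C^2$ boundary. We write $X_0=X\setminus\partial X$, and $n$ for the unit normal.
\end{hyp}

Let $\chi^1_c(X_0)$ be the space of $C^1$ tangent fields with compact support in $X_0$. For $f\in L^1(X)$ set
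\[
|D_Xf|(X)=\sup\Big\{\int_X f\dv_X\zeta\ :\ \zeta\in\chi_c^1(X_0),\ |\zeta|\le1\Big\},\qquad
\|f\|_{BV(X)}=\|f\|_{L^1(X)}+|D_Xf|(X).
\]
The space $BV(X)$ consists of the $f$ for which this norm is finite. As a supremum of continuous functionals, the norm is lower semicontinuous on $L^1(X)$. For Lipschitz $f$ we have $|D_Xf|(X)=\int_X|\nabla_Xf|$. For $f\in BV(X)$, the Riesz theorem represents $\zeta\mapsto-\int_Xf\dv_X\zeta$ by a vector measure $D_Xf$ on $X_0$ of total mass $|D_Xf|(X)$, so that
\begin{equation}\label{riesz}
\Big|\int_X f\dv_X\zeta\Big|\le\int_{X_0}|\zeta|\,d|D_Xf|\qquad\text{for all }\zeta\in\chi^1_c(X_0).
\end{equation}

Since $X$ is a compact submanifold, it is covered by finitely many open sets $W_i\subset\R^3$ carrying $C^2$ maps $\psi_i:W_i\to\R^2$ which restrict to charts of $X$. We take each image $\Omega_i=\psi_i(X\cap W_i)$ to be a disc or a half-disc, relatively open in $\{z_2\ge0\}$, with $\partial X$ corresponding to $\{z_2=0\}$. After shrinking, each chart extends to a neighbourhood of the closure of its domain. We identify $X\cap W_i$ with $\Omega_i$.

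Fix nonnegative functions $\theta_i\in C_c^\infty(W_i)$ with $\sum_i\theta_i=1$ on $X$. Fix also a smooth $\rho\ge0$ with integral $1$ and compact support in the \emph{open upper half-disc} $\{|z|<1,\ z_2>0\}$, and put $\rho_\eps=\eps^{-2}\rho(\cdot/\eps)$. For $f\in L^1(X)$ define
\begin{equation}\label{M}
f_i^\eps(z)=\int_{\Omega_i}\rho_\eps(y-z)f(y)\,dy\quad(z\in\R^2),\qquad
M_\eps f=\sum_i\theta_i\cdot(f_i^\eps\circ\psi_i)\in C^2_c(\R^3).
\end{equation}

\begin{thm}[{\bf Approximation by ambient functions}]\label{approx}
Let $f\in BV(X)$. Then $\|M_\eps f\|_{C^2(\R^3)}\le C\eps^{-4}\|f\|_{L^1(X)}$ and, as $\eps\to0$,
\[
M_\eps f\to f\ \text{ in }L^1(X),\qquad \limsup_{\eps\to0}\int_X|\nabla_XM_\eps f|\le|D_Xf|(X).
\]
\end{thm}

\begin{proof}
The $C^2$ bound holds because the derivatives of $\rho_\eps$ of order at most two are $O(\eps^{-4})$. The function $f_i^\eps$ is a mollification of $f$ extended by zero, so $f_i^\eps\to f$ in $L^1(\Omega_i)$. Hence $M_\eps f\to f$ in $L^1(X)$.

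Fix $i$. Write $a(y)\,dy$ for the area element, and $|\xi|_y$ for the length of $\xi\in\R^2$ as a tangent vector at $y$. The metric and the density $a>0$ are $C^1$, and $\dv_X\zeta=a^{-1}\dv(a\zeta)$. Let $z$ belong to the compact set $K_i=X\cap\supp\theta_i$, and let $|\xi|_z=1$. By the choice of $\rho$, the field
\[
\zeta(y)=\frac{\rho_\eps(y-z)}{a(y)}\,\xi
\]
has compact support in $\Omega_i\cap\{y_2>0\}$, even when $z\in\partial X$. It thus belongs to $\chi_c^1(X_0)$, and \eqref{riesz} gives
\[
\partial_\xi f_i^\eps(z)=-\int_{\Omega_i}f(y)\,\xi\cdot\nabla\rho_\eps(y-z)\,dy=-\int_Xf\dv_X\zeta
\le\int_{\Omega_i}\rho_\eps(y-z)\frac{|\xi|_y}{a(y)}\,d|D_Xf|(y).
\]
For $|y-z|\le\eps$ we have $\theta_i(z)a(z)|\xi|_y/a(y)\le\theta_i(y)+C\eps$. Multiply by $\theta_i(z)a(z)$, take the supremum over $\xi$, and integrate in $dz$ over $K_i$. Since $\int\rho_\eps=1$, Fubini's theorem yields
\begin{equation}\label{local}
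\int_X\theta_i\,|\nabla_Xf_i^\eps|\le\int_{X_0}(\theta_i+C\eps)\,d|D_Xf| .
\end{equation}
Finally, $\sum_i\nabla_X\theta_i=0$ implies
\[
\nabla_XM_\eps f=\sum_i\theta_i\nabla_Xf_i^\eps+\sum_i(f_i^\eps-f)\nabla_X\theta_i .
\]
The second sum tends to $0$ in $L^1(X)$. By \eqref{local}, the first has $L^1$ norm at most $(1+C\eps)|D_Xf|(X)$.
\end{proof}

\section{Functional varifolds}\label{secVar}

We identify an unoriented plane in $G(3,2)$ with the orthogonal projection onto it, and denote by $\Pi_x$ the tangent plane of $X$ at $x$. The functional varifold of $(X,f)$ acts on $\varphi\in C_0^1(\R^3\times G(3,2)\times\R)$ by
\[
\var{X}{f}(\varphi)=\int_X\varphi\big(x,\Pi_x,f(x)\big).
\]
The norm in \eqref{E} is the dual norm $\|\mu\|=\sup\{\mu(\varphi):\|\varphi\|_{C^1}\le1\}$. We will only use that the functions $\varphi$ in this supremum are bounded by $1$ and $C$-Lipschitz.

The continuous problem is to minimize $E$ over $BV(X)$, where $Y$ also satisfies Hypothesis \ref{H1} and $g\in BV(Y)$. The existence of a minimizer will be part of Theorem \ref{minima}.

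\section{Surfaces and triangulations}\label{secTri}

\subsection{Admissible triangulations}

A triangulation is a polyhedral surface made of finitely many closed flat triangles, any two of which are disjoint or meet in a common vertex or edge. A triangle $T$ has area $|T|$, barycenter $b_T$, direction plane $\Pi_T$, unit normal $n_T$ and diameter $h_T$. Its inscribed disc has diameter $r_T$.

Let $\nu$ be the outer unit conormal of $\partial X$. The admissibility conditions of \cite{NCT} involve the sets
\[
X^{+\eta}=X\cup\{x+s\nu(x):x\in\partial X,\ 0\le s\le\eta\},\qquad
\Nc_h(Z)=\{x+tn_Z(x):x\in Z,\ |t|<h\},
\]
where $n_Z$ is the normal of the surface $Z$. Here $\eta\le\eta_0$, with $\eta_0$ fixed so small that the collar is embedded and $\dist(x+s\nu(x),X)\ge s/C$.

We have $|(y-x)\cdot n(x)|\le C|y-x|^2$ for $x\in X$ and $y\in X^{+\eta}$. If $y\in X$, this is Taylor's formula. If $y=x'+s\nu(x')$, it follows from $s+|x'-x|\le C|y-x|$ and $|\nu(x')\cdot n(x)|\le C|x'-x|$. Expanding $|x+tn(x)-y|^2$ then gives the usual tubular neighbourhood property: for $x\in X$ and $|t|\le 1/C$,
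\begin{equation}\label{tube}
x\text{ is the unique point of }X^{+\eta}\text{ nearest to }x+tn(x).
\end{equation}
In particular, the nearest point projection $\pi_X$ sends $x+tn(x)$ to $x$.

The next hypothesis collects Definitions 5.1 and 5.3 and Hypothesis 2 of \cite{NCT}.

\begin{hyp}\label{H2}
$\{\tri_h\}_h$ is a sequence of triangulations, with $h\to0$, such that:
\begin{enumerate}[label=$(\roman*)$]
\item $\tri_h\subset\Nc_h(X^{+\eta})$ for some $\eta\le\eta_0$, which may depend on $h$;\label{i}
\item $\pi_X$ is a bijection from $\tin_h=\tri_h\cap\Nc_h(X)$ onto $X$;\label{ii}
\item $\Haus(\tri_h\setminus\tin_h)\le Ch$;\label{iii}
\item $h_T\le Ch$ and $h_T\le Cr_T$ for every triangle $T$;\label{iv}
\item if $p\in T\cap\tin_h$, the angle between the planes $\Pi_T$ and $\Pi_{\pi_X(p)}$ is at most $Ch$.\label{v}
\end{enumerate}
\end{hyp}

\subsection{From the triangulation to the surface}

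Let $q_h:X\to\tin_h$ be the inverse of the bijection in \ref{ii}, and write $q_h(x)=x+t_h(x)n(x)$ with $|t_h|<h$. A function $w$ on $\tri_h$ is carried to $X$ by $w^\ell=w\circ q_h$. Setting $X_T=q_h^{-1}(T)$, we get from \ref{iv} and \ref{v} that
\begin{equation}\label{close}
|b_T-x|+|\Pi_T-\Pi_x|\le Ch\qquad\text{for }x\in X_T .
\end{equation}
For a map $w$ on $X$, put $\lip w(x)=\limsup_{y\to x}|w(y)-w(x)|/|y-x|$. This is the norm of the differential wherever the latter exists. If $\lip w$ is bounded at all points, then $w$ is Lipschitz, as one sees by restricting it to segments in the charts.

\begin{lem}[{\bf The triangulation is a graph of small slope}]\label{graph}
Each $x\in X$ has a neighbourhood covered by those sets $X_T$ which contain $x$. Moreover, $\lip(q_h-\mathrm{id})\le Ch$ everywhere on $X$.
\end{lem}

\begin{proof}
By \ref{i} and \eqref{tube}, the points $x\pm hn(x)$ do not belong to $\tri_h$. Hence $X_T$ is the projection on $X$ of the compact set $\{(x,t)\in X\times[-h,h]:x+tn(x)\in T\}$. The sets $X_T$ therefore form a finite closed cover of $X$, which gives the first assertion.

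On $X_T$ we have $|n\cdot n_T|\ge1/2$ by \ref{v}, and $t_h$ coincides with
\[
\tau_T(x)=\frac{(b_T-x)\cdot n_T}{n(x)\cdot n_T},
\]
which is $C^1$ near $X_T$. For $x\in X_T$ and a unit vector $e$ tangent to $X$ at $x$,
\[
\partial_e\tau_T=-\frac{e\cdot n_T+\tau_T\,\partial_en\cdot n_T}{n\cdot n_T}=O(h),
\]
because $|e\cdot n_T|\le Ch$ and $|\tau_T(x)|<h$. By the first assertion, $\lip t_h\le Ch$. It follows that $\lip(t_hn)\le Ch$.
\end{proof}

Let $\PP_1(\tri_h)$ be the space of continuous functions on $\tri_h$ that are affine on each triangle. For $u$ in this space, $\nabla u$ is the gradient along the triangles and $\|u\|_{W^{1,1}(\tri_h)}=\int_{\tri_h}(|u|+|\nabla u|)$.

\begin{prop}[{\bf Transfer of integrals}]\label{transfer}
For every bounded Borel function $w$ on $\tri_h$,
\begin{equation}\label{int}
\|w^\ell\|_{L^1(X)}\le(1+Ch)\|w\|_{L^1(\tri_h)},\qquad
\Big|\int_{\tri_h}w-\int_Xw^\ell\Big|\le Ch\,\|w\|_{L^\infty(\tri_h)} .
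\end{equation}
For every $u\in\PP_1(\tri_h)$, the function $u^\ell$ is Lipschitz and
\begin{equation}\label{bv}
\|u^\ell\|_{BV(X)}\le(1+Ch)\|u\|_{W^{1,1}(\tri_h)} .
\end{equation}
\end{prop}

\begin{proof}
By Lemma \ref{graph}, the injective map $q_h$ is Lipschitz and its Jacobian is $J_h=1+O(h)$ almost everywhere. The area formula reads $\int_{\tin_h}w=\int_Xw^\ell J_h$. Together with \ref{iii}, this gives \eqref{int}. It also shows that the preimages of the edges are negligible, so functions need only be specified inside the triangles.

If $x,y\in X_T$, then $|u^\ell(y)-u^\ell(x)|\le|\nabla u|_T\,|q_h(y)-q_h(x)|$, where $|\nabla u|_T$ is the value of $|\nabla u|$ on $T$. Lemma \ref{graph} gives
\[
\lip u^\ell(x)\le(1+Ch)\max\{|\nabla u|_T:\ x\in X_T\}.
\]
Thus $u^\ell$ is Lipschitz and $|\nabla_Xu^\ell|\le(1+Ch)|\nabla u|^\ell$ almost everywhere. Now apply \eqref{int} to $|u|+|\nabla u|$.
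\end{proof}

\section{Discretization}\label{secDisc}

\subsection{Discrete varifolds}

For $u\in\PP_1(\tri_h)$, let $\bar u$ be the function equal to $u(b_T)$ inside each triangle $T$. The discrete varifold of $u$ is
\[
\vardis{\tri_h}{u}=\sum_T|T|\,\delta_{(b_T,\Pi_T,u(b_T))}.
\]

\begin{lem}\label{attach}
For $u\in\PP_1(\tri_h)$ and $f\in L^1(X)$,
\[
\|\vardis{\tri_h}{u}-\var{X}{f}\|\le C\big(h+\|\bar u^\ell-f\|_{L^1(X)}\big)
\le C'\big(h+h\|\nabla u\|_{L^1(\tri_h)}+\|u^\ell-f\|_{L^1(X)}\big).
\]
\end{lem}

\begin{proof}
Let $\|\varphi\|_{C^1}\le1$, and let $w$ equal $\varphi(b_T,\Pi_T,u(b_T))$ inside each $T$. By \eqref{int},
\[
\vardis{\tri_h}{u}(\varphi)=\int_{\tri_h}w=\int_Xw^\ell+O(h).
\]
By \eqref{close}, $|w^\ell(x)-\varphi(x,\Pi_x,f(x))|\le C(h+|\bar u^\ell(x)-f(x)|)$ almost everywhere. Integration gives the first inequality. The second follows from $|\bar u-u|\le Ch|\nabla u|$ and \eqref{int}.
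\end{proof}

\subsection{Discretization of continuous signals}

For $f\in BV(X)$, define $R_hf\in\PP_1(\tri_h)$ by
\begin{equation}\label{R}
R_hf(v)=M_\eps f(v)\quad\text{at every vertex }v,\qquad\eps=h^{1/5}.
\end{equation}

\begin{prop}[{\bf Recovery sequence}]\label{recovery}
For every $f\in BV(X)$,
\[
(R_hf)^\ell\to f\ \text{ in }L^1(X),\qquad\limsup_{h\to0}\|R_hf\|_{W^{1,1}(\tri_h)}\le\|f\|_{BV(X)} .
\]
\end{prop}

\begin{proof}
Put $F=M_\eps f$, $u=R_hf$ and $A=\|F\|_{C^2(\R^3)}$. By Theorem \ref{approx}, $Ah\le Ch^{1/5}\|f\|_{L^1(X)}\to0$.

Let $L$ be the first-order Taylor polynomial of $F$ at $b_T$. On $T$, the function $u-L$ is affine and its values at the vertices are $O(Ah_T^2)$. Its gradient along $T$ is therefore $O(Ah_T^2/r_T)=O(Ah)$. Hence
\[
u=F(b_T)+O(Ah),\qquad\nabla u=\Pi_T\nabla F(b_T)+O(Ah)\qquad\text{on }T.
\]
In particular $|u|+|\nabla u|\le CA$ on all of $\tri_h$. Since $\nabla_XF(x)=\Pi_x\nabla F(x)$, \eqref{close} also gives
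\[
|u^\ell-F|+|(\nabla u)^\ell-\nabla_XF|\le CAh\qquad\text{almost everywhere on }X .
\]
So $\|u^\ell-F\|_{L^1(X)}=O(Ah)$ and, by \eqref{int}, $\|u\|_{W^{1,1}(\tri_h)}=\|F\|_{BV(X)}+O(Ah)$. Theorem \ref{approx} concludes the proof.
\end{proof}

The target must be discretized as well. Let $\{\Yy_h\}_h$ satisfy Hypothesis \ref{H2} for $Y$. We call $g_h\in\PP_1(\Yy_h)$ a \emph{discretization of $g$} if
\begin{equation}\label{target}
\|\vardis{\Yy_h}{g_h}-\var{Y}{g}\|\to0 .
\end{equation}
For instance, $g_h=R_hg$ is one, by Proposition \ref{recovery} and Lemma \ref{attach}.

In \cite[Section 6.4]{NCT}, $g_h$ is obtained by sampling a Lipschitz approximation of $g$ on $Y^{+\eta}$. The dependence of that approximation on $h$ is left implicit there. The next lemma makes it explicit, and Remark \ref{necessary} shows that \eqref{target} is no restriction.

\begin{lem}\label{sampling}
Let $\tilde g_h$ be Lipschitz functions on $Y^{+\eta}$ with $\|\tilde g_h-g\|_{L^1(Y)}+h\Lip(\tilde g_h)\to0$. At each vertex $v$ of $\Yy_h$ set $g_h(v)=\tilde g_h(v')$, where $v'$ is a point of $Y^{+\eta}$ nearest to $v$. Then \eqref{target} holds.
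\end{lem}

\begin{proof}
If $y\in Y$ and $v$ is a vertex of a triangle containing $q_h(y)$, then $|v'-y|\le2|v-y|\le Ch$. Hence $|\bar g_h^\ell-\tilde g_h|\le Ch\Lip(\tilde g_h)$ almost everywhere on $Y$, and the first inequality of Lemma \ref{attach} applies.
\end{proof}

This covers a fixed Lipschitz extension of $g$, when there is one. For general $g$, it covers every sequence of Lipschitz approximations, taken slowly enough as $h\to0$.

\section{Discrete problem and $\Gamma$-convergence results}\label{secGamma}

Let $X$ and $Y$ satisfy Hypothesis \ref{H1}, and let their triangulations $\{\tri_h\}_h$ and $\{\Yy_h\}_h$ satisfy Hypothesis \ref{H2}. Let $g_h$ be a discretization of $g\in BV(Y)$. The discrete energy is
\[
E_h(u)=\|u\|_{W^{1,1}(\tri_h)}+\|\vardis{\tri_h}{u}-\vardis{\Yy_h}{g_h}\|^2,\qquad u\in\PP_1(\tri_h).
\]
Its first term is written $L^1_1[u,\tri_h]+V[u,\tri_h]$ in \cite{NCT}, where both quadratures are exact.

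\begin{defn}[{\bf $S$-topology}]
A sequence $f_h\in\PP_1(\tri_h)$ converges to $f$ in the $S$-topology, written $f_h\overset{S}{\rightharpoonup}f$, if $f_h^\ell\to f$ in $L^1(X)$.
\end{defn}

\begin{thm}[{\bf $\Gamma$-convergence}]\label{gamma}
The energies $E_h$ $\Gamma$-converge to $E$ in the $S$-topology. That is, for every $f\in BV(X)$:
\begin{enumerate}[label=$(\roman*)$]
\item if $f_h\overset{S}{\rightharpoonup}f$, then $E(f)\le\liminf_{h\to0}E_h(f_h)$;
\item there is a sequence $f_h\overset{S}{\rightharpoonup}f$ with $\limsup_{h\to0}E_h(f_h)\le E(f)$, namely $f_h=R_hf$.
\end{enumerate}
\end{thm}

\begin{proof}
Suppose that $f_h\overset{S}{\rightharpoonup}f$ and that $\|f_h\|_{W^{1,1}(\tri_h)}$ is bounded. Lemma \ref{attach}, \eqref{target} and the triangle inequality give
\begin{equation}\label{cont}
\|\vardis{\tri_h}{f_h}-\vardis{\Yy_h}{g_h}\|\to\|\var{X}{f}-\var{Y}{g}\| .
\end{equation}
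Lower semicontinuity and \eqref{bv} give
\begin{equation}\label{lsc}
\|f\|_{BV(X)}\le\liminf_{h\to0}\|f_h^\ell\|_{BV(X)}\le\liminf_{h\to0}\|f_h\|_{W^{1,1}(\tri_h)} .
\end{equation}

{\bf Lower bound.} We may assume that the lower limit is finite and, after passing to a subsequence, that it is a limit. Then $\|f_h\|_{W^{1,1}(\tri_h)}\le E_h(f_h)$ is bounded, and the claim follows from \eqref{cont} and \eqref{lsc}.

{\bf Upper bound.} Apply Proposition \ref{recovery}, and then \eqref{cont} with $f_h=R_hf$.
\end{proof}

\begin{thm}[{\bf Convergence of minimizers}]\label{minima}
The energies $E_h$ and $E$ attain their minima, and
\[
\lim_{h\to0}\ \min_{\PP_1(\tri_h)}E_h=\min_{BV(X)}E .
\]
If $f_h$ minimizes $E_h$, then a subsequence of $\{f_h^\ell\}_h$ converges weakly-$*$ in $BV(X)$ to a minimizer $f_\infty$ of $E$. The convergence is also strict: $|D_Xf_h^\ell|(X)\to|D_Xf_\infty|(X)$.
\end{thm}

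\begin{proof}
Each $E_h$ is continuous and coercive on a finite-dimensional space, so it has a minimizer $f_h$. Comparing $f_h$ with $R_hf$ for an arbitrary $f\in BV(X)$ gives $\limsup_hE_h(f_h)\le\inf E<\infty$. By \eqref{bv}, the Lipschitz functions $f_h^\ell$ are bounded in $W^{1,1}(\Omega_i)$ for each $i$.

Rellich's theorem states that $W^{1,1}$ of a disc or half-disc embeds compactly in $L^1$. Thus every subsequence has a further subsequence along which $f_h^\ell\to f_\infty$ in $L^1(X)$. Along it, $f_\infty\in BV(X)$ by lower semicontinuity, and
\[
E(f_\infty)\le\liminf_hE_h(f_h)\le\limsup_hE_h(f_h)\le\inf E .
\]
So $f_\infty$ minimizes $E$. As the first subsequence was arbitrary, the whole sequence of minimum values converges to $\min E$.

Subtracting the attachment terms, which converge by \eqref{cont}, we find $\|f_h\|_{W^{1,1}(\tri_h)}\to\|f_\infty\|_{BV(X)}$. By \eqref{bv} and \eqref{lsc}, the convergence is strict. Finally, $L^1$ convergence makes $D_Xf_h^\ell$ converge to $D_Xf_\infty$ against fields in $\chi^1_c(X_0)$. Since the total masses converge, no mass escapes to $\partial X$, and the convergence holds against all continuous fields on $X$.
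\end{proof}

\begin{rem}[{\bf The discrete target}]\label{necessary}
Condition \eqref{target} is necessary for Theorem \ref{gamma} to hold for every $X$. Let $g_h$ be arbitrary, take $X=Y$ and $\tri_h=\Yy_h$, and suppose that $g$ has a recovery sequence $f_h$. Then $\limsup_hE_h(f_h)\le E(g)=\|g\|_{BV(Y)}$. Inequality \eqref{lsc}, which does not involve the target, forces $\|\vardis{\Yy_h}{f_h}-\vardis{\Yy_h}{g_h}\|\to0$. By Lemma \ref{attach}, $\vardis{\Yy_h}{f_h}\to\var{Y}{g}$, and \eqref{target} follows. Our statement therefore includes every choice of the approximations in \cite[Section 6.4]{NCT} for which the theorem of that paper is valid.
\end{rem}

\begin{rem}[{\bf Other norms}]
The attachment term may be measured in any norm bounded by $C\|\cdot\|$, such as the kernel norms of \cite{CCT}, since \eqref{cont} is unaffected.

The proof also adapts to the squared $H^1$ penalty, with $L^2$ convergence of $f_h^\ell$ as $S$-topology and strong $L^2$ and weak $H^1$ convergence of minimizers. For $f\in H^1(X)$, the gradient of $f_i^\eps$ on $K_i$ is the mollified gradient of $f$, so $M_\eps f\to f$ in $H^1(X)$. One applies \eqref{int} to $|u|^2+|\nabla u|^2$. The error in Proposition \ref{recovery} becomes $O(A^2h)$, so one takes $\eps=h^{1/9}$. The separate $L^2$ model discussed in \cite[Remark 7.6]{NCT} uses another topology and is not considered here.
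\end{rem}

\end{document}
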